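# Robust Regression of General ReLUs with Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the quantum query complexity of agnostically learning a general ReLU under the Gaussian distribution. Diakonikolas, Kane and Ma showed that about $d+1/p$ classical queries are necessary and sufficient, where $p$ is the probability that the target is nonzero. For every ratio $1\le\alpha\le d$, we give a polynomial-time quantum learner with squared loss $O(\alpha\cdot\mathrm{opt})+\epsilon$ that makes $\tilde O(\sqrt{d/\alpha}+\min\{p^{-1/2},\epsilon^{-1/2}\})$ queries, and we prove a matching lower bound. For constant $\alpha$, the learner extends to any unknown Lipschitz activation, monotone or not, with $\tilde O(\sqrt d+\epsilon^{-1/2})$ queries. Finally, the savings in the dimension require the freedom to choose the query points. A quantum learner confined to a polynomial-size random pool needs $d^{1-o(1)}/\sqrt p$ queries even without noise, and this is tight.

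## 1 Introduction

A general ReLU is a function $\sigma(W\cdot x-t)$, where $\sigma(z)=\max\{z,0\}$. In agnostic ReLU regression, $x$ is a standard Gaussian in $\mathbb R^d$ and the labels are arbitrary. The learner must come close to $\mathrm{opt}$, the least squared loss of a ReLU. Error $O(\mathrm{opt})+\epsilon$ is achievable in polynomial time from random examples [GV25, ZWDD25]. When $t$ is large, however, the target is nonzero only with a small probability $p$, called its *bias*, and most examples are wasted.

Diakonikolas, Kane and Ma [DKM26], following their work on halfspaces [DKM24], measured the benefit of choosing the examples. A learner that may query any point needs about $d+1/p$ labels. A learner confined to a polynomial-size pool of random points needs about $d/p$.

The two terms of $d+1/p$ have different origins. The term $1/p$ is caused by noise: nonzero labels are easy to find far from the origin, but an adversary can erase them there almost for free. The term $d$ is present without noise, because each answer is a single number. Neither term shrinks if we accept a polynomially large approximation ratio.

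The second obstacle disappears when queries can be made in superposition. A noiseless ReLU is affine and nonzero around a distant random point or around its antipode, and Jordan's algorithm [Jor05] reads off its slope with $O(1)$ queries. Whatever more a quantum learner pays is therefore the price of robustness alone. That price is not obvious. Jordan's algorithm amplifies label errors by $\sqrt d$. The natural fallback, estimating a $d$-dimensional mean, has no general quantum speedup below $d$ queries [CHJ22]. We ask:

> *How many quantum queries does robust regression of a general ReLU take, and can a pool of unlabeled examples replace them?*

**Our Results** Our first result trades queries against the approximation ratio (see Theorem 3.1).

**Theorem 1.1 (Main Algorithm, Informal).** *For $1\le\alpha\le d$, a polynomial-time learner finds a ReLU of error $O(\alpha\cdot\mathrm{opt})+\epsilon$ with $\tilde O(\sqrt{d/\alpha}+\min\{p^{-1/2},\epsilon^{-1/2}\})$ quantum queries. For an arbitrary unknown Lipschitz activation, $\tilde O(\sqrt d+\epsilon^{-1/2})$ quantum queries give error $O(\mathrm{opt})+\epsilon$ in polynomial time.*

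The whole tradeoff is optimal (see Theorem 4.1).

**Theorem 1.2 (Query Lower Bound, Informal).** *Error $\alpha\cdot\mathrm{opt}+\epsilon$ requires $\Omega(\sqrt{d/\alpha})+\tilde\Omega(\min\{p^{-1/2},\epsilon^{-1/2}\})$ quantum queries.*

On a large enough pool, Grover search finds $d+1$ nonzero labels with $O(d/\sqrt p)$ queries, and these determine a noiseless target. Essentially nothing better is possible (see Theorem 4.2).

**Theorem 1.3 (Pool Lower Bound, Informal).** *With a pool of $\mathrm{poly}(d)$ Gaussian points, learning a noiseless ReLU of bias $p\ge1/\mathrm{poly}(d)$ requires $d^{1-o(1)}/\sqrt p$ quantum queries.*

Up to subpolynomial factors, the complexities are as follows.

| | Classical [DKM26] | Quantum |
|---|---|---|
| Polynomial pool, no noise | $d/p$ | $d/\sqrt p$ |
| Arbitrary points, ratio $\alpha\le d$ | $d+1/p$ | $\sqrt{d/\alpha}+1/\sqrt p$ |

In particular, quantum access separates pools from arbitrary queries even for homogeneous ReLUs, where the two are classically equivalent up to logarithms.

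Jordan's algorithm has been applied to nonsmooth functions in convex optimization [CCLW20, AGGW20], and to expectations in [GAW19, CHJ22]. The $\sqrt d$ bound of [GAW19] is for $\ell_\infty$ error and becomes linear in $d$ for the Euclidean error needed here. Fast quantum learners for halfspaces appear in [KNW26]. We know of no earlier quantum query bounds for agnostic ReLU regression. For unknown Lipschitz activations, the classical query learner of [DKKTZ24] reaches $\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$, and [ILTW26] uses a number of queries nearly linear in $d$. The passive constant-factor learner of [WZDD25] requires monotonicity.

**Preliminaries and Notation** Let $\gamma$ be the standard Gaussian density. We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L_2(\gamma)$ norm of a function. For $z\sim N(0,1)$, let $\Phi(t)=\Pr(z>t)$ and $V(t)=\mathbf E\,\sigma(z-t)^2$. Let $T_\rho f(x)=\mathbf E_{z\sim\gamma}f(\rho x+\sqrt{1-\rho^2}\,z)$. After rescaling, our benchmark classes are
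$$\mathcal R_p=\{a\,\sigma(w\cdot x-t):0\le a\le1,\ \|w\|=1,\ t\ge0,\ \Phi(t)\ge p\},$$
$$\mathcal S=\{g(w\cdot x):\|w\|=1,\ g\text{ is 1-Lipschitz},\ |g(0)|\le1\}.$$
The learner is given $p\in[0,1/2]$, and $p=0$ places no restriction on the bias. The notation $\tilde O$ hides powers of $\log(2\alpha/\epsilon)$.

**Definition 1.4 (Agnostic Regression with Quantum Queries).** A labeling is a function $y\in L_2(\gamma)$, defined at every point and fixed in advance. Put $\mathrm{err}(h)=\|h-y\|^2$, and let $\mathrm{opt}$ be its infimum over the benchmark class. A query is specified by a finite list of points $(x_i)$, possibly given by a formula, and a map $\mathrm{rd}$ that rounds reals to bit strings of a fixed length. It applies
$$|i,v\rangle\mapsto|i,\ v\oplus\mathrm{rd}(y(x_i))\rangle.$$
A learner is a randomized algorithm that runs finite quantum circuits containing queries. It is *pool-based* if it only lists points from a set of $m$ i.i.d. Gaussians, which it sees at no cost.

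Running times assume exact real arithmetic and sampling from explicit densities in one or two dimensions. Our labels are deterministic, so that queries are reversible. The lower bounds of [DKM26] also use deterministic labels.

**Organization** Section 2 treats functions that are close to linear. Section 3 gives the learning algorithms, and Section 4 the lower bounds. The appendix contains all proofs.

## 2 Warm-up: Robustly Learning a Linear Function

For $f\in L_2(\gamma)$, let $c(f)=\mathbf E[zf(z)]$ be the slope of the best affine approximation to $f$. Let $s(f)$ be the distance from $f$ to that approximation.

Jordan's method puts the phase $e^{i\lambda f}$ on a superposition of points and measures the frequency. Since the noise is controlled only under $\gamma$, we use amplitudes $\sqrt\gamma$. Their own frequency has norm about $\sqrt d$, so the slope is found to accuracy $\sqrt d/\lambda$. Noise can scramble the phase once $\lambda>1/s(f)$, which limits the accuracy to $\sqrt d\,s(f)$.

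We replace $f$ by $F=T_{1/\sqrt2}f$. The noise in $F$ may be almost as large as before, so $\lambda F$ may still be far from linear. But this noise has a small *gradient*, and the measured frequency moves only in proportion to that gradient. Quantum mean estimation evaluates $F$ to accuracy $s(f)/N$ with $O(N)$ queries, which lets us increase $\lambda$ by a factor $N$.

In the next two statements, $f$ takes finitely many values in a known range $[-B,B]$ and can be evaluated with $O(1)$ queries.

**Lemma 2.1 (Robust Slope Sampling).** *Given $\lambda>0$, an integer $N\ge1$ and $\beta\in(0,1/2)$, one can use $O(N\log(1/\beta))$ queries to output a vector that is within total variation distance $O(\lambda s(f)/N+\beta)$ of a random vector $Z$ with*
$$\mathbf EZ=c(f),\qquad \mathbf E\|Z-c(f)\|^2\le s(f)^2+\frac d{2\lambda^2}.$$

**Corollary 2.2.** *If $|f|\le1$ and $\xi\in(0,1)$, then $\sqrt d\,\mathrm{poly}(1/\xi)$ queries give a vector $\hat c$ with $\|\hat c\|\le1$ and $\mathbf E\|\hat c-c(f)\|^2\le\xi^2$.*

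## 3 Learning General ReLUs with Near-Optimal Quantum Query Complexity

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. The following learners exist. Each runs in time $\mathrm{poly}(d/\epsilon)$ and succeeds with probability at least $2/3$ on every labeling.*

1. *For $\mathcal R_p$ and $1\le\alpha\le d$, a learner that makes $\tilde O(\sqrt{d/\alpha}+\min\{p^{-1/2},\epsilon^{-1/2}\})$ queries and outputs a ReLU of error $O(\alpha\cdot\mathrm{opt})+\epsilon$.*
2. *For $\mathcal S$, a learner that makes $\tilde O(\sqrt d+\epsilon^{-1/2})$ queries and outputs a function $\hat g(u\cdot x)$ of error $O(\mathrm{opt})+\epsilon$.*

In the second case set $\alpha=1$.Let $\epsilon'=\epsilon/(C\alpha)$ for a large constant $C$, and let $L=\ln(1/\epsilon')$. Fix a benchmark function $h^*=g(w\cdot x)$ of error at most $\mathrm{opt}+\epsilon'$, where $g$ is $a$-Lipschitz and $a\le1$. Write $h_u=g(u\cdot x)$.

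We clip all labels to magnitude $O(\sqrt L)$ and round them to multiples of $\sqrt{\epsilon'}$. Clipping is a contraction and moves $h^*$ by at most $\sqrt{\epsilon'}$. The new labeling, still called $y$, therefore satisfies
$$\|y-h^*\|\le\nu:=\sqrt{\mathrm{opt}}+3\sqrt{\epsilon'}.$$
It suffices to find a hypothesis within distance $O(\sqrt\alpha\,\nu)$ of $h^*$. The learner does not know $\nu$.

**Finding a Direction** For a subspace $H$ with orthogonal projection $P_H$, define
$$D_H=\mathbf E\,\mathrm{Var}(h^*\mid P_{H^\perp}x).$$
Within $H$, every local slope of $h^*$ is parallel to $P_Hw$. Gradients of smoothed labels were used to expose relevant directions in [DKKTZ24]. At any one scale, noise may dominate these slopes. Summed over all scales, as in Littlewood–Paley theory, the signal contributes $\Omega(D_H)$ and the noise $O(\nu^2)$. We sample a location and a scale in proportion to the squared slope, using Grover search to propose them and Corollary 2.2 to evaluate them.

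**Lemma 3.2.** *There is a constant $C_0$ and a procedure $\mathrm{Direction}(H,b,q)$ with the following property. Let $\dim H\le d$, $\beta\in(0,1/2)$ and $q\in[(\epsilon')^3,1]$. Suppose that*
$$b\ge a\|P_Hw\|,\qquad D_H\ge qb^2,\qquad D_H\ge C_0\nu^2.$$
*The procedure makes $\tilde O(\sqrt d+q^{-1/2})\log(1/\beta)$ queries. With probability $1-\beta$, it returns a unit vector in $H$ within $1/100$ of $\pm P_Hw/\|P_Hw\|$.*

**Angle Update** As in localization methods [ABL17], we apply this procedure orthogonally to the current estimate $u$. That gives the line along which to move, but neither the sign nor the length of the step. To obtain both, we add a dummy coordinate $e_0$, on which the labels do not depend, and tilt $u$ toward it. The tilted vector and the returned direction span a plane that nearly contains $w$. We intersect this plane with $\mathbb R^d=e_0^\perp$.

> **Algorithm 1: ListDirections$(q)$**
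>
> For each $\bar a\in\{1,1/2,1/4,\dots\}$ with $\bar a\ge\sqrt{\epsilon'}$:
> 1. Set $u\leftarrow\mathrm{Direction}(\mathbb R^d,\bar a,q/32)$.
> 2. For $\theta=1,1/2,1/4,\dots$, through the first value below $\sqrt{\epsilon'}$:
>    - Add $u$ and $-u$ to the output list.
>    - Set $\hat e\leftarrow\mathrm{Direction}((u+\theta e_0)^\perp,\,2\bar a\theta,\,q/32)$.
>    - Set $v\leftarrow u+\theta e_0-\theta\hat e/(\hat e\cdot e_0)$ and $u\leftarrow v/\|v\|$.
>
> A call that exhausts its query budget, or an undefined update, yields an arbitrary unit vector of $\mathbb R^d$.

**Lemma 3.3.** *Let $q\in[(\epsilon')^2,1]$, and suppose that $\mathrm{Var}(g)\ge qa^2$ or $\mathrm{Var}(g)\le C_0\nu^2$. Algorithm 1 makes $\tilde O(\sqrt d+q^{-1/2})$ queries. With probability $0.9$, one of its $O(L^2)$ outputs satisfies $\|h_u-h^*\|=O(\nu)$.*

**Trading Accuracy for Queries** A ReLU is exactly affine near a point where it is positive. There, all the nonlinearity of the labels is noise, and Lemma 2.1 is useful with $N\ll\sqrt d$.

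**Lemma 3.4.** *Let $h^*\in\mathcal R_p$ with $p\ge\epsilon'$, and let $\alpha\ge C_1^2L^2$ for a large constant $C_1$. With $\tilde O(\sqrt{d/\alpha}+p^{-1/2})$ queries, one can list $O(L^2)$ unit vectors so that, with probability $0.9$, one of them satisfies $\|h_u-h^*\|=O(\sqrt\alpha\,\nu)$.*

**Fitting and Selection** The last two steps are classical.

**Lemma 3.5.** *Given a unit vector $u$, let $\mu=\nu+\|h_u-h^*\|$. One can list $\tilde O(1)$ functions of $u\cdot x$ so that, with probability $0.9$, one is within $O(\mu)$ of $h^*$. For $\mathcal R_p$ with $p\ge\epsilon'$, they are ReLUs and cost $\tilde O(1)$ queries. For $\mathcal S$, they cost $\tilde O(\epsilon^{-1/2})$ queries.*

**Lemma 3.6 (Hypothesis Selection, after [DKM26]).** *Given $h_1,\dots,h_k$, one can use $O(k^3)$ queries to find, with probability $0.9$, an index $i$ with $\|h_i-y\|\le5\min_j\|h_j-y\|$.*

## 4 Quantum Lower Bounds and the Limits of Pools

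**Theorem 4.1.** *Let $\alpha\ge1$, let $\epsilon$ be below a small absolute constant, and let $d\ge\ln^3(2\alpha/\epsilon)$. Let $p=\Phi(t)$, where $t\ge0$ and $V(t)\ge20\epsilon$. Any learner for $\mathcal R_p$, proper or not, that reaches error $\alpha\cdot\mathrm{opt}+\epsilon$ with probability $2/3$ makes*
$$\Omega\Big(\sqrt{d/\alpha}+\frac1{\sqrt{(1+t)p}}\Big)$$
*quantum queries.*

Taking $V(t)=20\epsilon$ gives $\Omega(\sqrt{d/\alpha})+\tilde\Omega(\epsilon^{-1/2})$ for all smaller $p$, and for $\mathcal S$.

The second term comes from the instance of [DKM26] and the hybrid argument [BBBV97]. For the first, we round the labels at random. Each resulting oracle is discontinuous in $W$. We therefore keep the rounding choices in superposition, as in the compressed oracle method [Zha19], and use a basis that moves with $W$. In this basis a query is a Lipschitz function of $W$. The proof then follows the Heisenberg limit of quantum metrology [GLM06] and the van Trees inequality [GL95].

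**Theorem 4.2.** *Fix $K\ge1$ and $\kappa\in(0,1/2)$, and let $d$ be sufficiently large. Let $m\le d^K$ and $p=\Phi(t)\in[d^{-K},1/2]$. Suppose that a pool-based learner reaches error $V(t)/1000$ with probability $2/3$ on every noiseless labeling $\sigma(W\cdot x-t)$ with $\big|\|W\|-1\big|\le d^{-1/4}$. Then it makes more than $d^{1-2\kappa}/\sqrt p$ quantum queries.*

The classical proofs [DKM24, DKM26] take a union bound over the times at which nonzero labels are found. A quantum computation has no such record. Direct product theorems [KSW07, HM21] show that $Q$ queries to *independent* labels find only about $Q\sqrt p$ nonzero ones. Our labels are far from independent, since $d$ nonzero labels determine all the others.

We interpolate between the two situations. The error of truncating the learner's state to degree $k$ is controlled by functions of only $O(k)$ labels at a time. Any $O(k)$ pool points are nearly orthogonal, as observed in [DKM24]. It follows that the error bound is an analytic function of the correlation strength on a very large disc. It is tiny for weak correlation, and polynomial extrapolation shows that it remains tiny at full correlation. Finally, a state of degree $k\ll d/\log m$ cannot identify $W$.

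We do not know whether the factor $d^{o(1)}$ lost here can be made polylogarithmic, or whether the tradeoff in $\alpha$ extends from ReLUs to all of $\mathcal S$.

# Appendix

Appendix A lists the standard tools we use. Appendices B, C and D prove the results of Sections 2, 3 and 4.

## A Background

**Fact A.1 (Gaussian Tails).** Let $t\ge0$ and $\tau=1+t$. Then
$$\Phi(t)=\Theta(e^{-t^2/2}/\tau),\qquad V(t)=\Theta(\Phi(t)/\tau^2),\qquad \mathrm{Var}\,\sigma(z-t)\ge V(t)/2.$$
The normal density at $t+s/\tau$ is $\Theta(\tau\Phi(t))$ for $|s|=O(1)$, and is $O(\tau\Phi(t)e^{-s/3})$ for $s\ge-1$.

**Fact A.2 (Hermite Expansions).** Let $g$ be Lipschitz, with orthonormal Hermite coefficients $g_k$. Let $u,w$ be unit vectors and $\rho=u\cdot w$. Then $\sum_kkg_k^2=\|g'\|^2$, and
$$\|g(u\cdot x)-g(w\cdot x)\|^2=2\sum_{k\ge1}g_k^2(1-\rho^k),$$
$$\mathbf E\,\mathrm{Var}(g(w\cdot x)\mid u\cdot x)=\sum_{k\ge1}g_k^2(1-\rho^{2k}).$$

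**Fact A.3 (Search [BBHT98]).** Given a test on $M$ items, $O(\sqrt M)$ quantum calls to the test return a marked item or report failure. If a marked item exists, the failure probability is at most $1/2$.

**Fact A.4 (Mean Estimation [KO23]).** Given a quantum circuit that samples a real random variable of variance $v$, an efficient algorithm calls the circuit and its inverse $O(N)$ times. With probability $2/3$, it returns the mean to within $\sqrt v/N$. It need not know $v$.

**Fact A.5 (Boosting).** Suppose that a procedure lands within distance $\eta$ of an unknown point of a metric space with probability $2/3$. Run it $O(\log(1/\beta))$ times and choose an output within $2\eta$ of more than half of the outputs. With probability $1-\beta$, such an output exists and is within $3\eta$ of the point.

## B Omitted Proofs from Section 2

### B.1 Proof of Lemma 2.1

Write $c=c(f)$ and $s=s(f)$.

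**The ideal measurement.** Let $F=T_{1/\sqrt2}f$ and $\psi=\sqrt\gamma\,e^{i\lambda F}$. If $f_k$ is the part of $f$ of Hermite degree $k$, then
$$\mathbf E\nabla F=c/\sqrt2,\qquad \mathbf E\|\nabla F-c/\sqrt2\|^2=\sum_{k\ge2}k2^{-k}\|f_k\|^2\le s^2/2.$$
Let $P$ have density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. Since $\nabla\psi=(-z/2+i\lambda\nabla F)\psi$, Plancherel's theorem gives
$$\mathbf EP=\lambda c/\sqrt2,\qquad \mathbf E\|P-\mathbf EP\|^2=d/4+\lambda^2\,\mathbf E\|\nabla F-c/\sqrt2\|^2.$$
Thus $Z=\sqrt2P/\lambda$ has the stated moments. It remains to sample $P$ approximately.

**A random grid.** The adversary can corrupt any fixed grid, so we shift ours. Let $\psi'$ be the normalized restriction of $\psi$ to a cube $[-M,M)^d$ of Gaussian measure $1-\beta^2$. Its $L_2(\mathbb R^d)$ distance from $\psi$ is $O(\beta)$. Let $\eta=2M/K$, with $K$ a power of two.

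Draw $\zeta\in[0,\eta)^d$ with density $\sum_{z\in\zeta+\eta\mathbb Z^d}|\psi'(z)|^2$. This is a product density that does not depend on $f$. Draw $\omega_0$ uniformly from $[0,\pi/M)^d$.

Consider the state proportional to $\sum_z\psi'(z)|z\rangle$ on the $K^d$ points of $\zeta+\eta\mathbb Z^d$ in the cube. Using a known phase and a quantum Fourier transform, measure it in the orthonormal basis
$$K^{-d/2}\sum_ze^{i\omega\cdot z}|z\rangle,\qquad \omega\in\big(\omega_0+\tfrac\pi M\mathbb Z^d\big)\cap[-\pi/\eta,\pi/\eta)^d.$$
The outcome has density
$$\Big(\frac\eta{2\pi}\Big)^d\int_{[0,\eta)^d}\Big|\sum_{z\in\zeta+\eta\mathbb Z^d}\psi'(z)e^{-i\omega\cdot z}\Big|^2d\zeta=\sum_{l\in\mathbb Z^d}\big|\widehat{\psi'}(\omega+2\pi l/\eta)\big|^2,$$
by Parseval's identity for the periodic function of $\zeta$ inside the integral. So the outcome is a sample from $|\widehat{\psi'}|^2$, reduced modulo $2\pi/\eta$.

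We have $\mathbf E\|P\|^2\le d/4+\lambda^2B^2$. For a suitable $K=\mathrm{poly}(d,\lambda,B,1/\beta)$, the reduction therefore changes $P$ with probability at most $\beta$. The outcome is then within total variation $O(\beta)$ of $P$.

**Applying the phase.** The amplitudes $|\psi'(z)|$ form a known product state, so only $e^{i\lambda F}$ needs queries. Put
$$A(z,x)=\tfrac12\Big(f\big(\tfrac{z+x}{\sqrt2}\big)+f\big(\tfrac{z-x}{\sqrt2}\big)\Big).$$
Then $\mathbf E_xA(z,x)=F(z)$. The affine part of $f$ contributes nothing to the dependence on $x$, so $\mathbf E_z\mathrm{Var}_xA\le s^2$.

Classically draw Gaussians $x_1,\dots,x_{N^2}$. Controlled on $z$, apply Fact A.4 to $A(z,x_j)$ with $j$ uniform. Take the median of $O(\log(1/\beta))$ runs, so that the failure probability is $\beta^2$, and call the result $\tilde F$. Multiply by $e^{i\lambda\tilde F}$ and uncompute.

For each $z$, the squared distance from the desired state is $\mathbf E|e^{i\lambda\tilde F}-e^{i\lambda F(z)}|^2$. The empirical mean has mean squared error $\mathrm{Var}_xA/N^2$, and the empirical variance has expectation at most $\mathrm{Var}_xA$. Averaged over the $x_j$, the squared distance is therefore at most
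$$4\lambda^2\,\mathrm{Var}_xA(z,x)/N^2+4\beta^2.$$
Averaging also over $\zeta$ weights $z$ by $|\psi'|^2\le2\gamma$. The expected squared distance between the actual and ideal grid states is thus at most $8\lambda^2s^2/N^2+8\beta^2$. Their measurement outcomes are within total variation $O(\lambda s/N+\beta)$.

The circuit has size polynomial in $d$, $N$, $K$ and the bit length of the values of $f$. ∎

### B.2 Proof of Corollary 2.2

Take $\lambda=\sqrt d$, so that $\mathbf E\|Z-c(f)\|^2\le3/2$. The average of $\lceil3/\xi^2\rceil$ independent copies of $Z$ has mean squared error at most $\xi^2/2$. With $N=O(\sqrt d/\xi^4)$ and $\beta=\Theta(\xi^4)$, we sample all the copies to within total variation $\xi^2/8$. Project the average onto the unit ball, which contains $c(f)$. The mean squared error is at most $\xi^2/2+4\xi^2/8$. ∎

## C Omitted Proofs from Section 3

### C.1 Proof of Lemma 3.2

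Let $e=P_Hw/\|P_Hw\|$ and $J=\lceil\log_2(2/q)\rceil=O(L)$. Draw $x\sim\gamma$ and a uniform $j\in\{0,\dots,J\}$. They define a random *chart*
$$X(z)=P_{H^\perp}x+\sqrt{1-2^{-j}}\,P_Hx+2^{-j/2}z,\qquad z\in H.$$
If $z$ is a standard Gaussian in $H$, then $X(z)$ is marginally a standard Gaussian.

**Signal and noise.** For $f\in L_2(\gamma)$, let $f_k$ be its part of Hermite degree $k$ in the variables of $H$. For polynomial $f$, Stein's lemma shows that $c(f\circ X)$ is $2^{-j/2}$ times the gradient $P_H\nabla f$, smoothed along $H$ by $T_{\sqrt{1-2^{-j}}}$. Hence, for polynomials and by density for all $f$,
$$\mathbf E\|c(f\circ X)\|^2=\frac1{J+1}\sum_{k\ge1}\omega_k\|f_k\|^2,\qquad \omega_k=\sum_{j=0}^Jk2^{-j}(1-2^{-j})^{k-1}.$$
We have $\omega_k\le3\sum_jk2^{-j}\exp(-k2^{-j})\le6$. For $k\le2^J$, the term with $k\le2^j<2k$ gives $\omega_k\ge1/6$.

The vector $c^*=c(h^*\circ X)$ is a multiple of $e$ of norm at most $b$. Also $\sum_{k\ge1}\|h^*_k\|^2=D_H$ and $\sum_kk\|h^*_k\|^2\le b^2$. Degrees above $2^J$ thus carry weight at most $qb^2/2\le D_H/2$. Consequently,
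$$S:=\mathbf E\|c^*\|^2\ge\frac{D_H}{12(J+1)},\qquad \mathbf E\|c(y\circ X)-c^*\|^2\le\frac{6\nu^2}{J+1}\le\frac{72S}{C_0}.\tag{1}$$

**Estimating the slope in a chart.** Let $\phi(z)=\frac12\big(y(X(z))-y(X(-z))\big)$. Then $c(\phi)=c(y\circ X)$. Subtracting a function of $P_{H^\perp}x$ from $y$ does not change $\phi$, so
$$\mathbf E\|\phi\|^2\le(\sqrt{D_H}+\nu)^2\le4D_H.$$

Take $n=\lceil C_0(J+1)\rceil^2$ Gaussian points $z_i\in H$, and let $r=\max_i|\phi(z_i)|$. Let $\phi_r$ be $\phi$ clipped to $[-r,r]$. For a fixed chart, $\mathbf Er^2\le n\|\phi\|^2$, and a fresh point has $|\phi(z)|>r$ with probability at most $1/n$. Hölder's inequality gives
$$\|c(\phi)-c(\phi_r)\|^2\le\|\phi\|^2\sqrt{3\Pr_z(|\phi(z)|>r)}.$$
The expectation of the right side is at most $\|\phi\|^2\sqrt{3/n}$.

Corollary 2.2, applied to $\phi_r/r$ with $\xi=1/n$, yields an estimate $\hat c$ of $c(\phi_r)$ with $\|\hat c\|\le r$. (If $r=0$, take $\hat c=0$.) It costs $\tilde O(\sqrt d)$ queries. Averaging over the chart,
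$$\mathbf E\|\hat c-c(\phi)\|^2\le\frac6{\sqrt n}\,\mathbf E\|\phi\|^2\le\frac{288S}{C_0}.$$
Let $G$ be the projection of $\hat c$ onto the ball of radius $b$, which contains $c^*$. With (1), we obtain
$$\mathbf E\|G-c^*\|^2\le720S/C_0,\qquad\|G\|\le\min\{r,b\}.$$
For large $C_0$, this implies $\mathbf E\|G\|^2\ge S/4$.

Reweight the law of $G$ by $\|G\|^2$. Under the new law, the expected squared sine of the angle between $G$ and $e$ is
$$\mathbf E\|P_{e^\perp}G\|^2\big/\mathbf E\|G\|^2\le2880/C_0.$$
For large $C_0$, the vector $G/\|G\|$ is then within $1/300$ of $\pm e$ with probability $0.9$.

**Sampling the reweighted law.** We use two rejection steps. First draw a chart and the points $z_i$, and accept with probability $\min\{r,b\}^2/b^2$. This test takes $O(n)$ queries. It accepts with probability at least
$$\mathbf E\|G\|^2/b^2\ge q/(48(J+1)).$$
Prepare $\lceil48(J+1)/q\rceil$ independent trials classically, including their acceptance coins, and apply Fact A.3. With constant probability this finds an accepted trial, using $\tilde O(q^{-1/2})$ queries. The search depends only on which trials are accepted, so the returned trial has exactly the conditional law.

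Second, compute $G$ and accept with probability $\|G\|^2/\min\{r,b\}^2$. An accepted $G$ has the reweighted law. This step accepts with probability at least
$$\mathbf E\|G\|^2/\mathbf Er^2\ge S/(16nD_H)=1/\mathrm{poly}(L).$$
Thus $\mathrm{poly}(L)$ attempts give a sample with probability $0.9$. Fact A.5, for the metric $\min\|u\pm v\|$ on lines, completes the proof. ∎

### C.2 Proof of Lemma 3.3

There are $O(L^2)$ calls, and we give each a failure probability of $L^{-3}$. If $\mathrm{Var}(g)\le C_0\nu^2$, every unit vector works, by Fact A.2. Otherwise $a^2\ge\mathrm{Var}(g)\ge\epsilon'$, so some guess satisfies $\bar a\in[a,2a]$. Consider that guess.

The first call has $D_H=\mathrm{Var}(g)\ge q\bar a^2/4$, so it returns $u$ within $1/100$ of $\pm w$. The list contains both signs. Replacing $(g(\cdot),w)$ by $(g(-\,\cdot),-w)$ if necessary, we may assume $u\cdot w>0$.

Suppose that a round begins with $u\cdot w>0$ and $\tan\angle(u,w)\le\theta\le1$. Let $H=(u+\theta e_0)^\perp$. Then
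$$\|P_Hw\|^2=1-\frac{(u\cdot w)^2}{1+\theta^2}\in[\theta^2/2,\ 2\theta^2].$$
By Fact A.2,
$$\tfrac12\theta^2\,\mathrm{Var}(g)\le D_H\le2\theta^2,\qquad\|h_u-h^*\|^2\le2D_H.$$
If $D_H<C_0\nu^2$, the current $u$ works. This happens at the latest when $\theta<\sqrt{\epsilon'}$.

Otherwise Lemma 3.2 applies, because $b=2\bar a\theta$ satisfies $b\ge a\|P_Hw\|$ and $D_H\ge qb^2/32$. Put $\bar w=(1+\theta^2)w/(u\cdot w)$. Then $1\le\|\bar w\|\le2\sqrt2$, and
$$P_H\bar w=\bar w-u-\theta e_0,\qquad\|P_H\bar w\|\le4\theta.$$
The unit vector $e$ in this direction therefore satisfies
$$|e\cdot e_0|\ge1/4,\qquad u+\theta e_0-\theta e/(e\cdot e_0)=\bar w.$$
The last expression does not depend on the sign of $e$. Replacing $\pm e$ by $\hat e$ changes $e/(e\cdot e_0)$ by at most $(5+20)/100$, since $|\hat e\cdot e_0|\ge1/5$. Hence $\|v-\bar w\|\le\theta/4$, and $v\perp e_0$. The next round begins with $u\cdot w>0$ and $\tan\angle(u,w)\le\theta/2$. ∎

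### C.3 Proof of Lemma 3.4

Write $h^*=a\sigma(w\cdot x-t)$, $p^*=\Phi(t)$ and $\tau=1+t=O(\sqrt L)$. By Fact A.1, $\|h^*\|^2=\Theta(a^2p^*/\tau^2)$. We may assume that $\|h^*\|$ exceeds a large multiple of $\nu$, since otherwise every $u$ works.

Set $\delta=1/(C_1L)$. By trying $O(L)$ powers of two, we may assume that we know some $\vartheta\in[a/\tau,2a/\tau]$. Draw independent Gaussians $x,z_0$, and let $X(z)=\sqrt{1-\delta^2}\,x+\delta z$.

The value $h^*(X(z_0))$ exceeds $3\vartheta$ with probability $\Omega(p^*)$. Each of the following events has probability at most an arbitrarily small constant times $p^*$:

- $|y-h^*|\ge\vartheta$ at $X(z_0)$, by Markov's inequality;
- $|w\cdot z_0|>1/(2\tau\delta)$, by the Gaussian tail bound;
- $\|(y-h^*)\circ X\|>C_2\nu/\sqrt{p^*}$ for a large constant $C_2$, by Markov's inequality.

So the event $y(X(z_0))\ge2\vartheta$ has probability $\Omega(p^*)$. Conditioned on it, none of the three events occurs, with probability $0.99$. As in Section C.1, we sample this conditional law with probability $0.99$ using $O(p^{-1/2})$ queries.

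For such a sample, $\sqrt{1-\delta^2}\,w\cdot x\ge t+1/(2\tau)$. Thus $h^*\circ X$ is within squared distance $a^2\delta^2V(1/(2\tau\delta))\le\epsilon'$ of an affine function of slope $a\delta w$. With $f=y\circ X$ and $s=(C_2+1)\nu/\sqrt{p^*}$, we get
$$s(f)\le s,\qquad\|c(f)-a\delta w\|\le s.$$

Guess $s$ to within a factor of two, among $O(L)$ values. Apply Lemma 2.1 with $N=\lceil\sqrt{d/\alpha}/\delta\rceil$, with $\lambda$ a small constant times $N/s$, and with $\beta$ a small constant. With probability $0.95$, its output $\tilde Z$ satisfies
$$\|\tilde Z-a\delta w\|=O\big(s(1+\sqrt d/N)\big)=O(s\delta\sqrt\alpha),$$
where we used $\delta\sqrt\alpha\ge1$. For $u=\tilde Z/\|\tilde Z\|$, it follows that $\|u-w\|=O(s\sqrt\alpha/a)$. Fact A.2 and the inequality $1-\rho^k\le k(1-\rho)$ give
$$\|h_u-h^*\|^2\le a^2p^*\|u-w\|^2=O(\alpha\nu^2).\qquad∎$$

### C.4 Proof of Lemma 3.5

Note that $\|y-h_u\|\le\mu$.

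**ReLUs.** Keep the notation $t,p^*,\tau$ of Section C.3. We list the zero function, so we may assume that $\|h^*\|$ exceeds a large multiple of $\mu$.

Guess $\hat t\in[t,t+1/L]$ from a grid of size $O(L^{3/2})$, and let $\hat\tau=1+\hat t$. Query one Gaussian point conditioned on $u\cdot x\in[\hat t,\hat t+1/\hat\tau]$, and one conditioned on $u\cdot x\in[\hat t+2/\hat\tau,\hat t+3/\hat\tau]$. Both slabs have mass $\Omega(p^*)$. With probability $0.9$, both labels are within $O(\mu/\sqrt{p^*})$ of $a(u\cdot x-t)$.

The line $\ell$ through the two pairs $(u\cdot x,y(x))$ then satisfies
$$|\ell(z)-a(z-t)|\le\eta\,(1+\tau|z-t|),\qquad\eta=O(\mu/\sqrt{p^*}).$$
Our assumption gives $\eta\le a/(2\tau)$, so $\ell(z)\le0$ for $z\le t-1/\tau$. By Fact A.1,
$$\|\sigma(\ell(u\cdot x))-h_u\|^2\le\eta^2\,\mathbf E\big[(1+\tau|z-t|)^2\,\mathbf 1\{z\ge t-1/\tau\}\big]=O(\mu^2).$$

**Lipschitz activations.** Divide $[-3\sqrt L,3\sqrt L]$ into $\tilde O(\epsilon^{-1/2})$ intervals of length at most $\sqrt{\epsilon'}$. For each interval $I$, query one Gaussian point conditioned on $u\cdot x\in I$, and let $\hat g$ equal its label on $I$. Set $\hat g=0$ elsewhere. Since $g$ varies by at most $\sqrt{\epsilon'}$ on each interval,
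$$\mathbf E\|\hat g(u\cdot x)-h_u\|^2\le2\|y-h_u\|^2+O(\epsilon')=O(\mu^2).$$
Markov's inequality finishes the proof. ∎

### C.5 Proof of Lemma 3.6

We combine the importance sampling of [DKM26] with a minimum-distance rule [Yat85]. Remove duplicates, and let $f_{ij}=(h_i-h_j)/\|h_i-h_j\|$. For each unordered pair, query $10k$ points drawn from the density $f_{ij}^2\gamma$. Let $A_{ij}$ be the average of $(y-h_i)/f_{ij}$ over these points. Then, identically,
$$A_{ij}+A_{ji}=-\|h_i-h_j\|.$$
Output the index $i$ that minimizes $\max_j|A_{ij}|$.

Let $i^*$ be the best index and $\eta=\|y-h_{i^*}\|$. Each summand of $A_{i^*j}$ has second moment at most $\eta^2$. By Chebyshev's inequality and a union bound, $\max_j|A_{i^*j}|\le2\eta$ with probability $0.9$. In that case, if $i\ne i^*$,
$$\|h_i-h_{i^*}\|\le|A_{ii^*}|+|A_{i^*i}|\le4\eta.\qquad∎$$

### C.6 Proof of Theorem 3.1

For $\mathcal S$, apply Lemma 3.3 with $a=1$ and $q=\epsilon'$. One of its two alternatives always holds.

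For $\mathcal R_p$, a benchmark function of bias below $\alpha\epsilon'$ is within $O(\sqrt\alpha\,\nu)$ of zero. We include zero as a candidate and replace $p$ by $\max\{p,\alpha\epsilon'\}$. If $\alpha\ge C_1^2L^2$, apply Lemma 3.4. Otherwise $\sqrt d=\tilde O(\sqrt{d/\alpha})$, and we apply Lemma 3.3 with $q=\Theta(p/L)$, which is valid by Fact A.1.

In each case, apply Lemma 3.5 to every listed direction, and Lemma 3.6 to the resulting $\tilde O(1)$ hypotheses. With probability at least $0.7$, the output is within $O(\sqrt\alpha\,\nu)$ of $h^*$. Its error on the original labels is $O(\alpha\cdot\mathrm{opt}+\alpha\epsilon')$, as required. All tables and circuits have size $\mathrm{poly}(d/\epsilon)$. ∎

## D Omitted Proofs from Section 4

Fix the learner's classical randomness and defer its measurements. It then alternates label-independent unitaries with queries of the form
$$O=\sum_xP_x\,U(y(x)).$$
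Here the $P_x$ are finitely many orthogonal projections summing to the identity, and the $U(\cdot)$ are unitaries that commute with them. Both may change from one query to the next. A final measurement determines the hypothesis.

### D.1 Proof of Theorem 4.1

Let $\Lambda=\ln(2\alpha/\epsilon)$, $\rho=\sqrt d+2\sqrt\Lambda\le3\sqrt d$ and $\eta=\sqrt{\epsilon/\alpha}$. In both constructions, all labels outside the ball of radius $\rho$ are zero. For a ReLU of slope at most one and nonnegative threshold, this contributes error at most
$$\sqrt{3\Pr(\|x\|>\rho)}\le\sqrt3\,e^{-\Lambda}\le\eta^2.$$

**The search term.** Let $w$ be a uniform unit vector, and label the ball by $h_w=\sigma(w\cdot x-t)$. A successful hypothesis is within $(\sqrt2+1)\sqrt\epsilon$ of $h_w$. Since $\|h_w-h_{-w}\|^2=2V(t)\ge40\epsilon$, no hypothesis succeeds for both $w$ and $-w$. A run on the all-zero labeling therefore succeeds for a random $w$ with probability at most $1/2$.

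The cap bound $\Pr(w_1\ge s)\le e^{-ds^2/2}$ [Tko12] shows that any fixed point has a nonzero label with probability at most
$$q=e^{-dt^2/(2\rho^2)}\le e^{4-t^2/2}=O((1+t)p).$$
Here we used $d/\rho^2\ge1-4/\Lambda$ and $t^2\le2\Lambda$.

Replace the all-zero oracle by the true one, one query at a time. Each replacement moves the final state by at most twice the norm that the all-zero run places on points with nonzero labels. The expectation of that norm is at most $\sqrt q$. For a learner with $Q$ queries, we get $2/3\le1/2+2Q\sqrt q$.

**The dimension term: instances.** Put $b=300\sqrt{\epsilon/d}$, and fix $W^0$ of norm $1/2$. Draw $W$ from the cube $W^0+[-b,b]^d$ with density $\varphi(W)^2$, where
$$\varphi(W)=\prod_{i=1}^db^{-1/2}\cos\frac{\pi(W_i-W_i^0)}{2b},\qquad\int\|\nabla\varphi\|^2=\frac{\pi^2d}{4b^2}.$$
For small $\epsilon$, the function $h_W=\sigma(W\cdot x)$ belongs to $\mathcal R_{1/2}\subseteq\mathcal R_p$.

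Partition the ball into finitely many cells of diameter at most $\eta$, and choose a representative $x$ of each. Let $s_x=W\cdot x/\eta$. Independently for each cell, let $Y_x=\lfloor s_x\rfloor$ with probability $\cos^2(\frac\pi2(s_x-\lfloor s_x\rfloor))$, and let $Y_x=\lfloor s_x\rfloor+1$ otherwise. Label the whole cell by $\sigma(\eta Y_x)$. Every outcome is a deterministic labeling with $\mathrm{err}(h_W)\le5\eta^2$.

A successful hypothesis $h$ has error at most $6\epsilon$, so $\|h-h_W\|\le5\sqrt\epsilon$. Since $c(h_W)=W/2$, the vector $2c(h)$ is within $10\sqrt\epsilon$ of $W$. Apply Fact A.5 with $\beta=1/400$, and project onto the cube. This multiplies the number of queries by a constant and gives an estimate with
$$\mathbf E\|\hat W-W\|^2\le900\epsilon+4b^2d/400=b^2d/50.\tag{2}$$
Let $Q$ be its number of queries, and fix classical randomness for which (2) holds.

**A smooth purification.** Give each cell a register, inaccessible to the learner, with a basis vector $|k\rangle$ for each integer $|k|\le\rho/\eta+2$. Define a continuous path of orthogonal matrices $R(s)$ with $R(0)=I$, as follows. For $s\in[k,k+1]$, the matrix $R(s)R(k)^{-1}$ rotates $|k\rangle$ toward $|k+1\rangle$ by the angle $\frac\pi2(s-k)$. Then $\|R'(s)\|\le\pi/2$ almost everywhere, and measuring $R(s_x)|0\rangle$ gives the law of $Y_x$.

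Initialize these registers with $\mathbf R=\bigotimes_xR(s_x)$, and let each query read its label from the register of the relevant cell. The registers serve only as controls, so the learner's output has the same law as before.

Now apply $\mathbf R^{-1}$ at the end, which also leaves that law unchanged. The resulting state $\psi(W)$ is produced from an initial state independent of $W$ by the conjugated queries
$$O_W=\mathbf R^{-1}O\,\mathbf R=P_{\rm out}U(0)+\sum_xP_x\,R(s_x)^{-1}U_xR(s_x).$$
Here $P_x$ selects the cell of $x$, and $U_x$ is the query controlled by that cell's register. In each term, the rotations of all the other registers have cancelled.

The derivative of $R(s)^{-1}U_xR(s)$ has norm at most $\pi$ and commutes with $P_x$. For every unit vector $\chi$, we therefore have
$$\sum_{i=1}^d\|(\partial_iO_W)\chi\|^2\le\sum_x\frac{\pi^2\|x\|^2}{\eta^2}\|P_x\chi\|^2\le\frac{\pi^2\rho^2}{\eta^2}.$$
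The product rule and the triangle inequality give
$$\Big(\sum_i\|\partial_i\psi(W)\|^2\Big)^{1/2}\le\pi Q\rho/\eta.\tag{3}$$

**Conclusion.** The function $\Psi=\varphi\psi$ is Lipschitz and vanishes on the boundary of the cube. Regard $\hat W_i$ as an operator that is diagonal in the final measurement basis. Integrating $\partial_i\langle\Psi,(\hat W_i-W_i)\Psi\rangle$ over the cube gives
$$1=2\,\mathrm{Re}\int\langle\partial_i\Psi,(\hat W_i-W_i)\Psi\rangle\,dW.$$
Sum over $i$, and apply Cauchy–Schwarz, (2) and (3):
$$d\le2b\sqrt{\frac d{50}}\,\Big(\frac{\pi\sqrt d}{2b}+\frac{\pi Q\rho}\eta\Big)\le0.45\,d+O(Q\sqrt{\alpha d}).$$
Hence $Q=\Omega(\sqrt{d/\alpha})$. ∎

### D.2 Proof of Theorem 4.2

Suppose that the learner makes $Q\le d^{1-2\kappa}/\sqrt p$ queries, and let $k=\lceil d^{1-\kappa}\rceil$. Draw $W\sim N(0,I/d)$. Its norm is in the required range with probability $1-o(1)$.

Let $X$ be the matrix whose rows are the pool points, and put $\Gamma=XX^\top/d-I$. For $n\le d$, the singular values of an $n\times d$ Gaussian matrix lie within $\sqrt n+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$ [DS01]. By a union bound, with probability $1-o(1)$,
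$$\|\Gamma_{SS}\|_{\rm op}\le d^{-\kappa/3}\quad\text{for all }|S|\le2k+2.\tag{4}$$
Fix such a pool and the learner's classical randomness. We show that the success probability over $W$ is $o(1)$.

**Step 1: Expansion in the nonzero labels.** Let $\psi_\ell(z)$ be the state after $\ell$ queries on an arbitrary label vector $z\in\mathbb R^m$. Every function $f$ of $z$ has a unique expansion $f=\sum_Sf_S(z_S)$ in which $f_S$ vanishes whenever $z_i=0$ for some $i\in S$. Explicitly,
$$f_S(z_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(z_A,0).\tag{5}$$
Call $|S|$ the degree. Write $f^{(k)}$ and $f^{(\le k)}$ for the parts of degree $k$ and of degree at most $k$. For a state $\psi$, formula (5) gives $\|\psi_S(z_S)\|\le2^{|S|}$.

For a query $O=\sum_iP_iU(z_i)$, define
$$Nf=\sum_iP_i\big(U(z_i)-U(0)\big)f|_{z_i=0}.$$
The operator $N$ raises the degree by exactly one, and $O-N$ preserves it. Hence $(O\psi_\ell)^{(\le k)}=O\psi_\ell^{(\le k)}-\Delta_\ell$, where $\Delta_\ell=N\psi_\ell^{(k)}$. Since $O$ is unitary for each $z$, induction gives the pointwise bound
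$$\|\psi_Q(z)-\psi_Q^{(\le k)}(z)\|\le\sum_{\ell<Q}\|\Delta_\ell(z)\|.\tag{6}$$
Fix $\ell$ and drop it from the notation until Step 5.

**Step 2: Independent labels.** Suppose that the $z_i$ are independent, and that $\Pr(z_i\ne0)\le1.2p$ for all $i$ outside a set $J$ of size at most $k/2$. We claim that
$$\mathbf E\|\Delta(z)\|^2\le\tfrac12d^{-\kappa k/2}.\tag{7}$$

First fix $z_J$, and expand only in the other variables. The degree-raising part $N'$ of a query then sums only over $i\notin J$. Since $\Pr(z_i=0)\ge0.4$ for these $i$,
$$\mathbf E\|N'f\|^2\le4.8p\sum_{i\notin J}\mathbf E\big\|P_if|_{z_i=0}\big\|^2\le12p\,\mathbf E\|f\|^2.$$
For complex $\lambda\ne0$, let $D_\lambda$ multiply the part of degree $j$ by $\lambda^j$. It commutes with label-independent unitaries, and
$$D_\lambda OD_\lambda^{-1}=O+(\lambda-1)N'.$$
For $|\lambda|=d^\kappa$, the $L_2$ norm of $D_\lambda\psi$ is therefore at most $(1+8d^\kappa\sqrt p)^Q\le e^{8k}$. By Cauchy's estimate, the part of degree $j$ in the variables outside $J$ has $L_2$ norm at most $e^{8k}d^{-\kappa j}$. This holds for every value of $z_J$.

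Now apply (5) to the variables in $J$. It writes $\psi^{(k)}$ as a signed sum of $3^{|J|}$ such parts, each with $j\ge k/2$. Thus
$$\mathbf E\|\psi^{(k)}\|^2\le3^ke^{16k}d^{-\kappa k}.$$
The same bound holds after setting any one label to zero. Since $\|\Delta\|^2\le4\sum_i\big\|\psi^{(k)}|_{z_i=0}\big\|^2$, inequality (7) follows for large $d$.

**Step 3: Weak correlation.** For $u\in[0,1]$ and an independent $\xi\sim N(0,I_m)$, put
$$s=\sqrt u\,XW+\sqrt{1-u}\,\xi,\qquad z_i=\sigma(s_i-t),\qquad G(u)=\mathbf E\|\Delta(z)\|^2.$$
Then $s\sim N(0,I+u\Gamma)$, and $u=1$ gives the true labels. Each component $\Delta_S$ has $|S|=k+1$ and norm at most $(k+1)2^{k+1}$. Therefore
$$2^{2k+2}\sum_{S,S'}\sup_z|\langle\Delta_S,\Delta_{S'}\rangle|\le d^{3Kk}.\tag{8}$$

Let $u\le u_0:=\ln^{-3}d$. Put $B=10\sqrt{K\ln d}$ and $J=\{i:|W\cdot x_i|>B\}$. Given $W$, the labels are independent. Since $t=O(\sqrt{\ln d})$, each $i\notin J$ has
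$$\Pr(z_i\ne0\mid W)\le\Phi(t-2B\sqrt{u_0})=(1+o(1))p.$$

Take $j=\lceil k/2\rceil$. By (4), any $j$ coordinates of $XW$ have covariance at most $2I$. So
$$\Pr(|J|\ge j)\le m^j\Pr(\chi_j^2\ge jB^2/2)\le\big(\sqrt2\,m\,e^{-B^2/8}\big)^j\le d^{-5Kk}.$$
Using (7) when $|J|<j$ and (8) otherwise, we obtain
$$0\le G(u)\le d^{-\kappa k/2}\qquad(0\le u\le u_0).\tag{9}$$

**Step 4: Extrapolation.** The function $G(u)$ is the sum over $S,S'$ of the integral of $\langle\Delta_S,\Delta_{S'}\rangle$ against the density of $N(0,I+u\Gamma_{AA})$, where $A=S\cup S'$.

Diagonalize $\Gamma_{AA}$. For complex $|u|\le d^{\kappa/4}$, this density continues analytically to a product of at most $2k+2$ factors $(2\pi v)^{-1/2}e^{-s^2/(2v)}$. By (4), each has $|v-1|\le1/2$, so its $L_1$ norm is $(\cos\arg v)^{-1/2}\le2$. By (8), $G$ is analytic on this disc and bounded there by $d^{3Kk}$.

Let $G_n$ be the Taylor polynomial of $G$ of degree $n=\lceil16Kk/\kappa\rceil$. Cauchy's estimates give
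$$|G-G_n|\le2d^{-Kk}\le d^{-\kappa k/2}\quad\text{on }[0,1].$$
By (9), $|G_n|\le2d^{-\kappa k/2}$ on $[0,u_0]$. The extremal property of Chebyshev polynomials then bounds $|G_n(1)|$ by $2d^{-\kappa k/2}(4/u_0)^n$. Since $(4/u_0)^n=d^{o(k)}$, we conclude that $G(1)\le d^{-\kappa k/4}$.

This holds for every $\ell$. By (6), the true labels satisfy
$$\mathbf E_W\|\psi_Q-\psi_Q^{(\le k)}\|\le Q\,d^{-\kappa k/8}=o(1).\tag{10}$$

**Step 5: Low degree cannot identify the target.** Let $\Pi_W$ project onto the outcomes whose hypothesis succeeds for $W$. Set $\Pi_W=0$ if $\|W\|$ is outside the required range. Write $h_W=\sigma(W\cdot x-t)$.

Suppose that one hypothesis succeeds for both $W$ and $W'$, and let $w,w'$ be their directions. By Fact A.1, replacing $W$ by $w$ changes $h_W$ by squared distance $O(d^{-1/2}(1+t)^2p)=o(V(t))$. Hence $\|h_w-h_{w'}\|^2\le V(t)/100$. On the other hand, Facts A.1 and A.2 give
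$$\|h_w-h_{w'}\|^2\ge(1-|w\cdot w'|)\,V(t).$$
So the vectors $W$ for which a fixed hypothesis succeeds lie in two balls of radius $1/5$.

Fix $S$ with $|S|\le k$, and condition on $(W\cdot x_i)_{i\in S}$. This determines the vector $(\psi_Q)_S(z_S)$ and leaves at least $d-k$ Gaussian coordinates of $W$ free. Any fixed hypothesis then succeeds with probability at most $2\Pr(\chi^2_{d-k}\le d/25)=e^{-\Omega(d)}$. Consequently,
$$\mathbf E\|\Pi_W(\psi_Q)_S\|^2\le4^ke^{-\Omega(d)}.$$
There are at most $(m+1)^k=e^{o(d)}$ such sets $S$, so $\mathbf E\|\Pi_W\psi_Q^{(\le k)}\|=o(1)$.

With (10), the success probability is
$$\mathbf E\|\Pi_W\psi_Q\|^2\le\mathbf E\|\Pi_W\psi_Q\|=o(1),$$
which contradicts the learner's guarantee. ∎
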